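# The Price of Not Reconstructing the Outputs in Sign-Perturbed Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ARX systems, the *Sign-Perturbed Sums* (SPS) method attains an exact error probability $\delta$ by reconstructing the outputs from sign-perturbed residuals. We ask how wrong the method becomes if this step is omitted, assuming only linear dynamics and independent, symmetric noise. For one parameter, or for a fixed number of parameters and the *maximum norm*, the error probability is at most $\delta\log^2(1/\delta)$, up to a constant and a power of $\log\log(1/\delta)$. This holds for every sample size, all pole locations and every linear feedback. The exponent 2 is attained by a stable first-order system with nonstationary noise. With the usual *Euclidean* norms there is no such bound: the error probability can approach 1 with the covariance weights, and 1/2 without them. For Euclidean norms of bounded condition number and small $\delta$, a slight inflation of the perturbed sums restores the nominal guarantee.

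*Keywords:* system identification, confidence regions, finite sample results, endogenous regressors, random signs

## 1. INTRODUCTION

The SPS method of Csáji et al. [2012] builds a confidence region around the least-squares (LS) estimate by comparing the normal equations with copies in which the residuals carry random signs. If the regressors are independent of the noise, this comparison is exact. For ARX systems, Csáji et al. [2012, Section 2.3] observe that it is not, because the regressors contain past outputs. They recover exactness by simulating new outputs for each sign sequence and each candidate parameter.

The repair has a cost. The statistics become rational functions of the parameter, with degrees that grow with the sample size. The ellipsoidal outer approximation for exogenous regressors (Csáji et al. [2015]) no longer applies, and Carè et al. [2024] list its extension as an open problem. SPS regions for dynamical systems can also be disconnected (Kolumbán et al. [2015]). Instrumental variables avoid the simulation (Volpe et al. [2015]), but they require exogenous instruments and replace the LS estimate.

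This paper returns to the discarded construction, which we call *direct SPS*. It is not exact, but *how large can its error probability be?*

Earlier results do not settle this. A close relative of direct SPS, the fixed-design wild bootstrap, is asymptotically valid for stationary autoregressions under moment conditions (Gonçalves and Kilian [2004]). The standard finite sample bounds for self-normalized martingales depend on a scale or regularizer fixed in advance (de la Peña et al. [2009], Abbasi-Yadkori et al. [2011]). Chen et al. [2026] remove the scale for scalar predictable regressors, at a cost logarithmic in the sample size, and show that this cost is unavoidable in that generality.

We show that *linearity* of the system removes all dependence on the sample size. For first-order ARX systems with independent symmetric noise and the maximum norm, the worst-case error probability at nominal value $\delta$ is

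$$\delta\,(\log(1/\delta))^{2+o(1)},\qquad \delta\to0 .$$

The upper bound holds for all linear systems, with a factor equal to the number of parameters. It needs no stability, excitation, moments or densities. We also find that the choice of norm, which has no effect on the coverage of the original method, decides whether direct SPS has such a guarantee at all.

Section 2 explains these effects through examples. Section 3 states the assumptions and theorems, which are proved in the Appendix.

## 2. IDEAS AND EXAMPLES

This section is informal. We write the system as $Y_t=\varphi_t^T\theta^*+N_t$. A *random sign* equals $+1$ or $-1$ with equal probability.

### 2.1 One Parameter

Let $\varphi_t$ be scalar, and put $N_t=\varepsilon_t|N_t|$ and $w_t\triangleq\varphi_t|N_t|$. At $\theta^*$, direct SPS compares $\sum_t\varepsilon_tw_t$ with sums $\sum_t\alpha_t\varepsilon_tw_t$, where the $\alpha_t$ are fresh random signs. Think of $w_t$ as a bet on the coin $\varepsilon_t$, placed after seeing the earlier coins. The true parameter is excluded when the total gain or loss is unusually large for the bets that were placed.

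With *nonlinear* feedback, exclusion can be made almost certain. Let $|N_t|=1$, bet 1 until the gain first exceeds $x\sqrt t$, and bet 0 afterwards. By the law of the iterated logarithm this time is finite, however large $x$ is.

A *linear* system can only place bets that are affine in the earlier coins. Our key lemma says that an affine function of any number of coins has only $O(x\log x)$ orders of magnitude that occur with probability at least $e^{-x}$. This limits how far the system can adapt the scale of its bets to its luck.

### 2.2 First-order ARX Systems

Some adaptation is still possible. Consider

$$Y_t=-a_1^*Y_{t-1}+b_1^*U_{t-1}+N_t,\qquad \varphi_t=[-Y_{t-1},\,U_{t-1}]^T. \tag{1}$$

Suppose that $2M$ noise terms are nonzero, and look at the sign patterns

$$+\cdots+\;-\cdots-\;+\cdots+$$

in which the minus run starts in the first half and the final plus run starts in the second. There are $M^2$ of them. The input and the noise intensities can be chosen so that, on each such pattern, the bets follow the trend. They then lose only twice, and the two lost bets are by far the smallest.

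Each pattern looks to direct SPS like an event of probability $8\cdot4^{-M}$, yet together they have probability $M^24^{-M}$. This is the source of the factor $\log^2(1/\delta)$.

### 2.3 The Role of the Norm

With the maximum norm, an error must show up in one of finitely many fixed directions. A Euclidean norm can instead select a direction that depends on the *whole* record.

For example, let $Y_t=Y_{t-1}+N_t$ and $U_t\equiv1$, and let the noise die out quickly. The covariance weights subtract from $Y_{t-1}$ its sample mean, which is nearly its final value. What remains is $-(N_t+N_{t+1}+\cdots)$, whose sign is opposite to that of $N_t$. Every bet is lost, and $\theta^*$ is almost always excluded.

## 3. GENERAL LINEAR SYSTEMS

The data are $(\varphi_t,Y_t)_{t=1}^n$, where $Y_t=\varphi_t^T\theta^*+N_t$ and $\theta^*\in\mathbb R^d$.

**Assumption 1.** The variables $N_t$ are independent, and each is symmetric about zero.

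**Assumption 2.** We have $\varphi_t=c_t+\sum_{s=1}^{t-1}F_{t,s}N_s$, where the family of vectors $(c_t,F_{t,s})$ is independent of $(N_t)_t$.

These vectors need not be known. Assumption 2 holds for every ARX system, stable or not, whose input and initial conditions are independent of the noise. It still holds if a linear, possibly time-varying, causal output feedback is added to the input.

**Construction of the Direct Regions:**

1. Choose integers $m>q\ge1$, a factor $\gamma\ge1$, and a norm $\|\cdot\|$ on $\mathbb R^d$. The norm may depend on the data.
2. Put $\alpha_{0,t}=1$. For $1\le i<m$, draw i.i.d. random signs $\alpha_{i,t}$, independently of everything else.
3. With the *observed* regressors, form
$$S_i(\theta)\triangleq\sum_{t=1}^n\alpha_{i,t}\,\varphi_t\,(Y_t-\varphi_t^T\theta).$$
4. Let $\Theta_\gamma$ be the set of $\theta$ for which $\gamma\|S_i(\theta)\|\ge\|S_0(\theta)\|$ holds for at least $q$ indices $i\ge1$.

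Direct SPS is the case $\gamma=1$, and ties count in favour of inclusion. Each $S_i$ is affine in $\theta$, and $\Theta_\gamma$ contains the LS estimate. We write

$$\delta\triangleq q/m,\qquad L(u)\triangleq\log(16/u),\qquad L\triangleq L(\delta),\qquad \Phi_n\triangleq\frac1n\sum_{t=1}^n\varphi_t\varphi_t^T .$$

Logarithms are natural. The letter $C$ denotes absolute constants, which may change from line to line.

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $\|x\|=\max_{j\le k}\omega_j|v_j^Tx|$, where the $v_j$ are deterministic and the weights $\omega_j>0$ may depend on the data. Then

$$\mathbb P(\theta^*\notin\Theta_1)\le C\,k\,\delta\,L^2(\log L)^3 .$$

In particular, $k=1$ if $d=1$, and $k=d$ for the maximum norm.

**Theorem 2.** Consider (1) with $a_1^*=-1/2$, $b_1^*=1$ and $Y_0=0$. For all $m>q\ge1$, there are a sample size, a deterministic input and a noise satisfying Assumption 1 such that, for every norm,

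$$\mathbb P(\theta^*\notin\Theta_1)\ge\delta L^2/250 .$$

The next theorem concerns the two norms used by Csáji et al. [2012].

**Theorem 3.** Fix $m>q\ge1$. Take the supremum of $\mathbb P(\theta^*\notin\Theta_1)$ over all systems (1) with $|a_1^*|<1$, all sample sizes, all deterministic inputs and initial conditions, and all noises satisfying Assumption 1.

(a) For $\|x\|=\|\Phi_n^{-1/2}x\|_2$, restricting to cases where $\Phi_n$ is always invertible, the supremum is 1.

(b) For $\|x\|=\|x\|_2$, the supremum is at least $1/2$.

**Theorem 4.** Let Assumptions 1 and 2 hold. Let $\|x\|=\|Wx\|_2$, where the invertible matrix $W$ may depend on the data but has condition number at most a fixed $\kappa$. Then, for $0<\eta\le1$,

$$\mathbb P(\theta^*\notin\Theta_{1+3\eta})\le C\,(7\kappa/\eta)^d\,\delta^{1+\eta}L^7 .$$

Consequently, there is an absolute constant $C_0$ such that this probability is at most $\delta$ whenever $\eta=C_0\,d\log(\kappa L)/L\le1$.

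*Remarks.* The proofs of Theorems 2 and 3 exclude $\theta^*$ by strict inequalities, so they do not depend on how ties are treated. Their noises are strongly nonstationary, as the assumptions of SPS permit.

The proof of Theorem 1, together with Hoeffding's inequality, also gives a self-normalized bound free of $n$ and of any scale. Under Assumptions 1 and 2, for fixed $v$ and $x\ge2$,

$$\mathbb P\Big(\Big|\sum_tv^T\varphi_tN_t\Big|>x\Big(\sum_t(v^T\varphi_tN_t)^2\Big)^{1/2}\Big)\le C x^4(\log x)^3e^{-x^2/2}.$$

Theorem 1 does not follow from a bound of this kind, because the quantiles of a randomly signed sum can lie far below the Gaussian ones.

## 4. CONCLUDING REMARKS

For linear systems with independent symmetric noise, omitting the output reconstruction from SPS has a price that depends on the norm. With the maximum norm and fixed $d$, the error probability grows by at most a factor $(\log(1/\delta))^{2+o(1)}$, and first-order ARX systems attain this. With the customary Euclidean norms, the worst-case error probability does not even tend to zero with $\delta$.

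The factor $(\log L)^3$ between Theorems 1 and 2 remains open. We have not optimized the constants, so the upper bounds are not a numerical calibration at levels such as 95%. We have studied only the coverage of the regions, not their size.

## REFERENCES

- Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24, 2011.
- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4:925–939, 1976.
- A. Carè, E. Weyer, B.Cs. Csáji, and M.C. Campi. Signed-perturbed sums estimation of ARX systems: Exact coverage and strong consistency. arXiv:2402.11528, 2024.
- F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- B.Cs. Csáji, M.C. Campi, and E. Weyer. Non-asymptotic confidence regions for the least-squares estimate. *16th IFAC Symposium on System Identification*, 2012.
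- B.Cs. Csáji, M.C. Campi, and E. Weyer. Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Trans. on Signal Processing*, 63:169–181, 2015.
- V.H. de la Peña, T.L. Lai, and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.
- S. Gonçalves and L. Kilian. Bootstrapping autoregressions with conditional heteroskedasticity of unknown form. *Journal of Econometrics*, 123:89–120, 2004.
- R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28:173–176, 2014.
- S. Kolumbán, I. Vajk, and J. Schoukens. Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets. *Automatica*, 51:326–331, 2015.
- S.J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. of the American Mathematical Society*, 109:517–522, 1990.
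- T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Kluwer, 1998.
- L. Russo. On the critical percolation probabilities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 56:229–237, 1981.
- V. Volpe, B.Cs. Csáji, A. Carè, E. Weyer, and M.C. Campi. Sign-Perturbed Sums (SPS) with instrumental variables for the identification of ARX systems. arXiv:1509.04774, 2015.

## APPENDIX

We first count the scales of an affine function of random signs. We then bound a small tail probability from below using an integral of likelihood ratios over all scales. Random subsampling connects the two.

### Scales of an Affine Function

A lemma of Goemans (see Radzik [1998]) says that a geometrically decreasing sequence of positive signed subset sums of $n$ numbers has length $O(n\log n)$. Lemma 2 replaces $n$ by the logarithm of an inverse probability. Its proof uses the contraction of information by a binary symmetric channel (Ahlswede and Gács [1976]) and an entropy estimate like that of Impagliazzo et al. [2014].

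We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. Inside $D$, a variable stands for its law. Let $\nu_j$ be the law of a sum of $j\ge0$ independent random signs. The relative entropy of a $\pm1$ variable with mean $x$, with respect to a random sign, is

$$\psi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)} .$$

Thus $\psi(x)\ge x^2/2$, and $\psi(\rho x)\le\rho^2\psi(x)$ for $|\rho|\le1$.

**Lemma 1.** Let $Z$ take values in the support of $\nu_{j-1}$, and let $\xi$ be an independent $\pm1$ variable with mean $\rho$. Then

$$\tfrac12D(Z+\xi\,\|\,\nu_j)+\tfrac12D(Z-\xi\,\|\,\nu_j)\le D(Z\,\|\,\nu_{j-1})+\rho^2/j .$$

*Proof.* Let $\sigma$ be an independent random sign. Put $\zeta=\sigma\xi$ and $Z'=Z+\zeta$. Then $\zeta$ is a random sign independent of $(Z,\xi)$, and the left side equals $D(Z'\|\nu_j)+I(\sigma;Z')$.

Let $J=I(\zeta;Z')=H(Z')-H(Z)$. The binomial formula gives $\nu_{j-1}(Z)/\nu_j(Z')=1+\zeta Z'/j$. Hence

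$$D(Z'\|\nu_j)=D(Z\|\nu_{j-1})-J+J_0,\qquad J_0\triangleq\mathbb E\log(1+\zeta Z'/j)\le\mathbb E[\zeta Z']/j=1/j .$$

Adding an independent random sign cannot increase relative entropy, so $J_0\le J$.

Since $\sigma=\xi\zeta$, we have $\mathbb E[\sigma|Z']=\rho\,\mathbb E[\zeta|Z']$. Therefore $I(\sigma;Z')=\mathbb E\,\psi(\rho\,\mathbb E[\zeta|Z'])\le\rho^2J$. The left side thus exceeds $D(Z\|\nu_{j-1})$ by at most $J_0-(1-\rho^2)J\le\rho^2J_0\le\rho^2/j$. $\square$

**Lemma 2.** Let $f$ be a real affine function of finitely many independent random signs, and let $\pi_j=\mathbb P(2^j<|f|\le2^{j+1})$. For $x\ge2$, at most $Cx\log x$ integers $j$ satisfy $\pi_j\ge e^{-x}$.

*Proof.* Multiplying the constant term by a new random sign preserves the law of $|f|$. So we may assume that $f$ is linear, on $\mathbb R^n$ say. Let $j_1<\dots<j_K$ be the qualifying integers of one parity. By symmetry, the set

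$$A_k=\{\varepsilon\in\{\pm1\}^n:2^{j_k}<f(\varepsilon)\le2^{j_k+1}\}$$

has probability at least $e^{-x}/2$.

Take $X_k$ uniform on $A_k$ and random signs $\sigma_k$, all independent, and put $Z_k=\sum_{l\le k}\sigma_lX_l$. Since

$$\sum_{l<k}f(X_l)\le2^{j_k+1}/3<f(X_k),$$

the sign of $f(Z_k)$ is $\sigma_k$. Hence $I(\sigma_k;Z_k)=\log2$. With $\Delta_k=D(Z_k\|\nu_k^{\otimes n})$, this says

$$\Delta_k+\log2=\tfrac12D(Z_{k-1}+X_k\|\nu_k^{\otimes n})+\tfrac12D(Z_{k-1}-X_k\|\nu_k^{\otimes n}).$$

Expand the right side by the chain rule over the coordinates $t$. By convexity, the $t$th term can only increase if we condition on the first $t-1$ coordinates of both $Z_{k-1}$ and $X_k$. Under this conditioning their $t$th coordinates are independent, so Lemma 1 applies. Let $\rho_t$ be the conditional mean of the $t$th coordinate of $X_k$ given its earlier coordinates. We obtain

$$\Delta_k+\log2\le\Delta_{k-1}+\frac1k\sum_t\mathbb E\rho_t^2 .$$

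By the chain rule again,

$$\sum_t\mathbb E\rho_t^2\le2\sum_t\mathbb E\psi(\rho_t)=2\log\frac1{\mathbb P(A_k)}\le2(x+1).$$

Sum over $k$, using $\Delta_0=0$ and $\Delta_K\ge0$. This gives $K\log2\le2(x+1)(1+\log K)$, so $K\le Cx\log x$. $\square$

For $x\ge0$, define $\chi(x)\triangleq x\,\mathbb 1\{x\le2\}$.

**Lemma 3.** Let $f$ be as in Lemma 2 and let $A\ge16$. Let $(G_\lambda)_{\lambda>0}$ be a measurable family of random variables with $0\le G_\lambda\le A$ and $\mathbb EG_\lambda\le1$. Then

$$\int_0^\infty\mathbb E\big[G_\lambda\,\chi(\lambda|f|)\big]\frac{d\lambda}\lambda\le C\log A\,\log\log A .$$

*Proof.* Use $\chi(x)\le\sum_{i\ge0}2^{1-i}\mathbb 1\{2^{-i}<x\le2^{1-i}\}$, and substitute $r=2^{-i}/\lambda$ in the $i$th term. The integral is at most

$$4\int_0^\infty\min\{1,A\,\mathbb P(r<|f|\le2r)\}\frac{dr}r\le8\sum_j\min\{1,A\pi_j\}.$$

The last sum equals $\int_0^\infty\#\{j:\pi_j\ge e^{-z}/A\}\,e^{-z}dz$. Apply Lemma 2 with $x=z+\log A$. $\square$

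### Tilting and Subsampling Lemmas

In this subsection $w\in\mathbb R^n$ and $s\in\mathbb R$ are fixed. Let $X=\sum_t\alpha_t|w_t|$, with independent random signs $\alpha_t$. Define

$$p\triangleq\mathbb P(X\ge s),\qquad\Lambda(\lambda)\triangleq\frac{e^{\lambda s}}{\prod_t\cosh(\lambda w_t)},$$

$$\Psi(\mu)\triangleq\sum_t\min\{\mu^2w_t^2,1\},\qquad V(\mu)\triangleq\sum_t\mu^2w_t^2\,\mathbb 1\{\mu|w_t|\le1\}.$$

Splitting the coefficients into large and small ones is classical (Montgomery-Smith [1990]). We combine it with the pivotal formula of Russo [1981].

**Lemma 4.** Let $0<p\le1/8$, $B\ge6\log(4/p)$ and $h=2\log B$. Then $\Lambda(\lambda)\le1/p$ for all $\lambda\ge0$, and there is $\lambda_*>0$ with $\Psi(\lambda_*)\le B$ and

$$p\,h^2\int_0^{\lambda_*}\Lambda(\lambda)\Big(V(\lambda/h)+\sqrt{V(\lambda/h)}\Big)\frac{d\lambda}\lambda\ge\frac16 . \tag{2}$$

Moreover, for every $p>0$ and $0<\eta\le1$,

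$$\mathbb P(X\ge(1+\eta)s)\le\big(C\,p\,L(p)^2\big)^{1+\eta}. \tag{3}$$

*Proof.* Note that $B>20$ and $h\ge6$. Write $u_t=\lambda|w_t|$. Let $Q_\lambda$ have density $e^{\lambda X}/\prod_t\cosh u_t$ with respect to $\mathbb P$. This density is at least $\Lambda(\lambda)$ on $\{X\ge s\}$ and at most $\Lambda(\lambda)$ on $\{X<s\}$. In particular, $p\Lambda(\lambda)\le1$. Under $Q_\lambda$ the signs are independent, with $r_t\triangleq Q_\lambda(\alpha_t=1)=(1+\tanh u_t)/2$.

*Step 1: choice of $\lambda_*$.* The function $g(\lambda)=Q_\lambda(X\ge s)$ starts at $p$ and tends to 1, because $s\le\sum_t|w_t|$. Choose $\lambda_*$ with $g(\lambda_*)=1/2$. On $\{X<s\}$, the density is at most $p^{-1/2}$ times its square root. So, at $\lambda=\lambda_*$,

$$\frac14=Q_{\lambda_*}(X<s)^2\le\frac1p\prod_t\frac{\cosh^2(u_t/2)}{\cosh u_t}=\frac1p\prod_t\frac{1+1/\cosh u_t}2\le\frac1p\,e^{-\Psi(\lambda_*)/6}.$$

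The last step uses $1-1/\cosh u\ge u^2/(2+u^2)\ge\min\{u^2,1\}/3$. Hence $\Psi(\lambda_*)\le B$.

It follows that at most $B$ indices have $\lambda_*|w_t|>1$, and that the others satisfy $\sum\lambda_*^2w_t^2\le B$. Abbreviate $V=V(\lambda/h)$. Treating the former indices one by one and the latter together gives

$$\int_0^{\lambda_*}\sqrt V\,\frac{d\lambda}\lambda\le B+\sqrt B\le2B,\qquad\int_0^{\lambda_*}V\,\frac{d\lambda}\lambda\le B. \tag{4}$$

*Step 2: the derivative of $g$.* Let $P_t$ be the event that changing $\alpha_t$ changes whether $X\ge s$. It depends only on the other signs. Since $g$ is multilinear in the $r_t$,

$$g'(\lambda)=\sum_tr_t'\,Q_\lambda(P_t),\qquad\lambda r_t'=2u_tr_t(1-r_t).$$

Consider first the terms with $u_t>h$. Each is at most $r_t'$, whose integral over that range is at most $e^{-2h}$. Together they contribute at most $Be^{-2h}=B^{-3}$ to $\int_0^{\lambda_*}g'$.

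For the other terms, note that $X<s$ on $P_t\cap\{\alpha_t=-1\}$. Therefore

$$\lambda r_t'Q_\lambda(P_t)\le2u_tQ_\lambda(P_t,\alpha_t=-1)\le2u_t\Lambda\,\mathbb P(P_t,\alpha_t=-1)=2\Lambda\,\mathbb E[u_t\alpha_t;X\ge s].$$

Put $X'=\sum_{u_t\le h}u_t\alpha_t$ and $y=h^2(V+\sqrt V)$. The sum of these terms is at most

$$2\Lambda\,\mathbb E[X';X\ge s]\le2\Lambda py+2\,\mathbb E_{Q_\lambda}(X'-y)_+ .$$

Under $Q_\lambda$, the mean of $X'$ is at most $\sum_{u_t\le h}u_t^2=h^2V$. Hoeffding's inequality then gives

$$\mathbb E_{Q_\lambda}(X'-y)_+\le h\sqrt V\int_h^\infty e^{-z^2/2}dz\le\sqrt V\,e^{-h^2/2}\le\sqrt V\,B^{-6}.$$

Integrating and using (4),

$$\frac38\le g(\lambda_*)-g(0)\le2p\int_0^{\lambda_*}\Lambda y\,\frac{d\lambda}\lambda+B^{-3}+4B^{-5}.$$

This proves (2).

*Step 3: proof of (3).* The case $p>1/8$ is trivial for large $C$. Otherwise take $B=6\log(4/p)$. By (2) and (4), some $\lambda$ satisfies $1/\Lambda(\lambda)\le18pBh^2\le CpL(p)^2$. Markov's inequality and $e^{\lambda s}\ge\Lambda(\lambda)$ give

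$$\mathbb P(X\ge(1+\eta)s)\le e^{-\eta\lambda s}/\Lambda(\lambda)\le\Lambda(\lambda)^{-1-\eta}.\qquad\square$$

**Lemma 5.** Let $B\ge1$. Form a random set $T$ by including each index independently with probability $1/(2B)$. Let $\xi_t$ be independent standard normal variables for $t\in T$, and $\xi_t=0$ otherwise. If $\Psi(\mu)\le B$, then

$$\mathbb E\,\chi\Big(\mu\Big|\sum_t\xi_tw_t\Big|\Big)\ge\frac{V(\mu)+\sqrt{V(\mu)}}{20B}.$$

*Proof.* We may assume $V=V(\mu)>0$. Put $R^2=\sum_{t\in T}\mu^2w_t^2$. Let $E$ be the event that $R^2\le2$ and $\mu|w_t|\le1$ for all $t\in T$.

Fix $t$ with $\mu|w_t|\le1$. Given $t\in T$, the event $E$ occurs whenever $\sum_{j\in T\setminus\{t\}}\min\{\mu^2w_j^2,1\}<1$. By Markov's inequality this has probability at least $1/2$. Hence $\mathbb E[R^2;E]\ge V/(4B)$.

Given $T$, the variable $\mu\sum_t\xi_tw_t$ is distributed as $RG$, with $G$ standard normal. On $E$, the conditional mean of $\chi(R|G|)$ is at least

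$$R\,\mathbb E[|G|;|G|\le\sqrt2]=R\sqrt{2/\pi}\,(1-e^{-1})\ge R/2 .$$

Also $R^2\le\min\{V,2\}$ on $E$. The expectation in the lemma is therefore at least

$$\frac{V}{8B\sqrt{\min\{V,2\}}}=\frac{\max\{\sqrt V,V/\sqrt2\}}{8B}\ge\frac{V+\sqrt V}{20B}.\qquad\square$$

### Affine Bets

Put $\ell(u)\triangleq L(u)^2(\log L(u))^3$. This function is decreasing on $(0,1]$.

**Lemma 6.** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs, and let each $w_t$ be an affine function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. For each realization, define $p$ as above with $s=\sum_t\varepsilon_tw_t$. Then $\mathbb P(p\le u)\le Cu\,\ell(u)$ for $0<u\le1$.

*Proof.* We may assume $u\le1/8$. Let $E=\{u/2<p\le u\}$, $B=6\log(8/u)$ and $h=2\log B$. Since $w_t$ depends only on the earlier signs,

$$\Lambda(\lambda)=\prod_t\frac{e^{\lambda\varepsilon_tw_t}}{\cosh(\lambda w_t)}$$

has mean one. So $G_\lambda=\Lambda(\lambda)\mathbb 1_E$ satisfies $\mathbb EG_\lambda\le1$ and $G_\lambda\le2/u$.

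Take $\xi$ as in Lemma 5, independent of $\varepsilon$, and set $f_\xi=h^{-1}\sum_t\xi_tw_t$. On $E$, Lemma 4 applies, and $\Psi(\lambda/h)\le B$ for $\lambda\le\lambda_*$. Inserting Lemma 5 into (2) gives, for every $\varepsilon$,

$$\mathbb 1_E\le120\,uBh^2\;\mathbb E_\xi\int_0^\infty G_\lambda\,\chi(\lambda|f_\xi|)\frac{d\lambda}\lambda .$$

For fixed $\xi$, the function $f_\xi$ is affine in $\varepsilon$. Taking expectations and applying Lemma 3 with $A=2/u$ yields $\mathbb P(E)\le Cu\,\ell(u)$.

Finally, $p\ge2^{-n}>0$. Sum the bound over $u,u/2,u/4,\dots$, using $\ell(2^{-j}u)\le(1+j)^5\ell(u)$. $\square$

### Proof of Theorem 1

Write $S_i=S_i(\theta^*)$ and fix a vector $v$. Condition on $(c_t,F_{t,s})$ and $(|N_t|)_t$. Then $N_t=\varepsilon_t|N_t|$ with independent random signs $\varepsilon_t$, drawn afresh when $N_t=0$. By Assumption 2, $w_t=|N_t|\,v^T\varphi_t$ is affine in the earlier signs.

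We have $v^TS_0=s$. Given $\varepsilon$, the variables $v^TS_i$, $i\ge1$, are independent copies of $X$. Let $\bar p=\mathbb P(X\ge|s|\mid\varepsilon)$. Applying Lemma 6 to $w$ and to $-w$ gives

$$\mathbb P(\bar p\le u)\le Cu\,\ell(u). \tag{5}$$

Given $\varepsilon$, the number of $i\ge1$ with $|v^TS_i|\ge|v^TS_0|$ dominates a binomial variable with parameters $m-1$ and $\bar p$. Let $\beta$ be the $q$th smallest of $m-1$ independent uniform variables on $[0,1]$, so that $\mathbb E\beta=\delta$. The probability that this number is below $q$ is at most

$$\mathbb P(\bar p<\beta)\le\mathbb P(\bar p\le\max\{\beta,\delta\})\le C\,\ell(\delta)\,\mathbb E\max\{\beta,\delta\}\le2C\delta\,\ell(\delta). \tag{6}$$

Now suppose that $\theta^*\notin\Theta_1$, and let $j$ attain the maximum in $\|S_0\|$. Every $i$ with $\|S_i\|<\|S_0\|$ satisfies $|v_j^TS_i|<|v_j^TS_0|$. So the event bounded in (6) occurs for $v=v_j$. A union bound over $j$ completes the proof. $\square$

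The self-normalized bound in the Remarks follows from (5) with $u=e^{-x^2/2}$.

### Proof of Theorem 2

Let $M$ be the least integer with $4^M\ge16/\delta$, so $M\ge3$. Put $\Gamma=16^{M+1}$ and

$$(g_k,z_k,y_k)=\begin{cases}\big(\Gamma^{3(M-k)},\ \Gamma^{-2k},\ \Gamma^{-2k-1}/g_k\big),&1\le k\le M,\\ \big(16^{M-k},\ 1,\ 0\big),&M<k\le2M.\end{cases}$$

For independent random signs $\varepsilon_1,\dots,\varepsilon_{2M}$, define $w_k=g_kx_k$, where

$$x_k=y_k-\sum_{j<k,\ j\le M}z_j\frac{1-\varepsilon_j}2+\sum_{M<j<k}z_j\frac{1+\varepsilon_j}2 .$$

*Step 1: realizing these bets.* The ratios $g_k/z_k$ are strictly decreasing powers of 16. Hence the relation $g_k/z_k=4^{2-\tau_k}g_1/z_1$ defines even integers $2=\tau_1<\dots<\tau_{2M}$. Put $n=\tau_{2M}$ and $N_{\tau_k}=2^{-\tau_k}z_k\varepsilon_k$, and let all other noise terms vanish.

The noise contributes $2^{1-\tau_k}\sum_{j<k}z_j\varepsilon_j$ to $Y_{\tau_k-1}$. So we can choose the deterministic inputs $U_{\tau_k-2}$ successively, with all other inputs zero, to make $Y_{\tau_k-1}=2^{2-\tau_k}x_k$. Since $U_{\tau_k-1}=0$ and $4^{-\tau_k}z_k$ is proportional to $g_k$,

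$$S_i(\theta^*)=c\,\Big[-\sum_k\alpha_{i,\tau_k}\varepsilon_kw_k,\ \ 0\Big]^T$$

for a constant $c>0$. All norms therefore give the same ranking. The weighted norm is also defined, because $\varphi_1=[0,U_0]^T$ and $\varphi_2=[-U_0,0]^T$ with $U_0\ne0$.

*Step 2: the patterns.* Fix $1\le I\le M<J\le2M$. Let $\varepsilon_k=-1$ for $I\le k<J$, and $\varepsilon_k=1$ otherwise. From the definition of $x_k$:

- for $k\le I$, we have $w_k=\Gamma^{-2k-1}$;
- for $I<k\le J$, we have $\tfrac12g_k\Gamma^{-2I}\le-w_k\le2g_k\Gamma^{-2I}$;
- for $k>J$, we have $w_k\ge g_k/2\ge8/\Gamma$.

Thus $\varepsilon_kw_k>0$ except at $k=I$ and $k=J$. Since $16/\Gamma\le g_J\le1/16$,

$$|w_I|+|w_J|\le3g_J\Gamma^{-2I}<\Gamma^{-2I}.$$

Every other $|w_k|$ exceeds $3g_J\Gamma^{-2I}$. This is immediate for $k<I$ and for $k>J$. For $I<k<J$ it follows from $g_k\ge16g_J$.

Consequently, $\|S_i(\theta^*)\|\ge\|S_0(\theta^*)\|$ holds exactly when the $2M-2$ signs $\alpha_{i,\tau_k}$, $k\notin\{I,J\}$, all agree. This has probability $8\cdot4^{-M}\le\delta/2$. By Markov's inequality, $\theta^*$ is excluded with conditional probability at least $1/2$.

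There are $M^2$ patterns, each of probability $4^{-M}>\delta/64$, and $M\ge L/\log4$. The error probability is therefore at least $\delta L^2/(128\log^24)\ge\delta L^2/250$. $\square$

### Proof of Theorem 3

In both parts, let $N_t=3^{-t}\varepsilon_t$ for $t\le K$, and put $r_t=\sum_{j=t}^KN_j$. The first term dominates this sum, so $r_tN_t>0$.

We take $a_1^*=-1$. Once the other constants are fixed, each argument rests on finitely many strict inequalities. By continuity these persist for some $a_1^*\in(-1,0)$.

(a) Let $b_1^*=0$, $Y_0=0$, $U_t\equiv1$, and $N_t=0$ for $t>K$. The output is not constant, so $\Phi_n$ is invertible. Put $\tilde Y_t=Y_{t-1}-n^{-1}\sum_{j=1}^nY_{j-1}$. Orthogonalizing the two regressors gives

$$\frac{\|S_i(\theta^*)\|^2}n=\frac{(\sum_t\alpha_{i,t}N_t)^2}n+\frac{(\sum_t\alpha_{i,t}\tilde Y_tN_t)^2}{\sum_t\tilde Y_t^2}.$$

As $n\to\infty$, we have $\tilde Y_t\to-r_t$ for $t\le K$, and $\tilde Y_t=O(1/n)$ uniformly for $t>K$. The display therefore tends to

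$$\Big(\sum_{t\le K}\alpha_{i,t}r_tN_t\Big)^2\Big/\sum_{t\le K}r_t^2 .$$

This limit is maximal only when $\alpha_{i,1}=\dots=\alpha_{i,K}$. For large $n$, every other sign sequence has $\|S_i(\theta^*)\|<\|S_0(\theta^*)\|$. Hence $\mathbb P(\theta^*\in\Theta_1)\le m2^{1-K}$, and $K$ is arbitrary.

(b) Let $b_1^*=1$, $n=K+2$ and $Y_0=-c$. Take

$$U_0=\dots=U_{K-1}=1/c,\quad U_K=2c,\quad U_{K+1}=c^3,\quad N_{K+1}=0,\quad N_n=A\varepsilon_n .$$

For $t\le K$, as $c\to\infty$,

$$\varphi_n^T\varphi_t=Y_{K+1}Y_{t-1}+c^2=-c\,r_t+O(1).$$

Fix $c$ so large that $N_t\varphi_n^T\varphi_t<0$ for all $t\le K$ and all realizations. On the event $\varepsilon_n=-1$, as $A\to\infty$,

$$\|S_i(\theta^*)\|_2^2=A^2\|\varphi_n\|_2^2+2A\sum_{t\le K}\alpha_{i,n}\alpha_{i,t}\,|N_t\varphi_n^T\varphi_t|+O(1).$$

For large $A$, this is strictly below its value at $i=0$ unless $\alpha_{i,t}=\alpha_{i,n}$ for all $t\le K$. Hence $\mathbb P(\theta^*\notin\Theta_1)\ge(1-m2^{-K})/2$, and $K$ is arbitrary. $\square$

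### Proof of Theorem 4

Keep the notation of the proof of Theorem 1, and put $\tilde p=\mathbb P(X\ge|s|/(1+\eta)\mid\varepsilon)$. The function $uL(u)^2$ is increasing on $(0,1]$. So, by (3) with $C\ge1$, the inequality $\tilde p\le u$ implies

$$\bar p\le u'\triangleq\min\{1,(CuL(u)^2)^{1+\eta}\}.$$

Since $u'\ge u^2$, we have $\ell(u')\le CL(u)^3$. Then (5) gives $\mathbb P(\tilde p\le u)\le Cu^{1+\eta}L(u)^7$.

Next, $\mathbb E\beta^2=q(q+1)/(m(m+1))\le2\delta^2$, so Jensen's inequality gives $\mathbb E\max\{\beta,\delta\}^{1+\eta}\le3\delta^{1+\eta}$. Repeating (6), we get, for each fixed $v$,

$$\mathbb P\big(\#\{i\ge1:(1+\eta)|v^TS_i|\ge|v^TS_0|\}<q\big)\le C\delta^{1+\eta}L^7. \tag{7}$$

Take a deterministic $\eta/(3\kappa)$-net of the Euclidean unit sphere with at most $(1+6\kappa/\eta)^d\le(7\kappa/\eta)^d$ points. Let $\|v\|_*=\|W^{-T}v\|_2$ be the dual norm. Choose a Euclidean unit vector $v_0$ with $v_0^TS_0=\|v_0\|_*\|S_0\|$. The nearest net point $v$ satisfies $\|v-v_0\|_*\le(\eta/3)\|v_0\|_*$. Hence

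$$v^TS_0\ge(1-\eta/3)\|v_0\|_*\|S_0\|,\qquad|v^TS_i|\le(1+\eta/3)\|v_0\|_*\|S_i\| .$$

For $\eta\le1$ we have $(1+\eta)(1+\eta/3)/(1-\eta/3)\le(1+\eta)^2\le1+3\eta$. So $(1+3\eta)\|S_i\|<\|S_0\|$ implies $(1+\eta)|v^TS_i|<|v^TS_0|$. If $\theta^*\notin\Theta_{1+3\eta}$, the event in (7) therefore occurs at some net point. A union bound proves the first claim.

For the second, let $\eta=C_0d\log(\kappa L)/L\le1$ with $C_0\ge1$. Then $1/\eta\le L$ and $\delta^\eta\le16(\kappa L)^{-C_0d}$. The bound is thus at most

$$16\,C\,(7\kappa L)^dL^7(\kappa L)^{-C_0d}\,\delta .$$

Since $\kappa L>e$, this is at most $\delta$ for a sufficiently large absolute constant $C_0$. $\square$
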